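# SADDLE POINT CONVERGENCE OF THE CVaR POLICY GRADIENT ALGORITHM: A CORRECTED THEOREM WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theorem 1 of Ghavamzadeh and Chow [1] asserts that a three time-scale policy gradient algorithm converges almost surely to a local saddle point of a conditional value-at-risk (CVaR) Lagrangian. The assertion is false as stated, so it cannot be proved at full strength. Two counterexamples are given, one of which has no local saddle point at all. A corrected theorem is proved by elementary means, under the original assumptions on smoothness, termination and step sizes. Almost surely, every limit point of a run yields a local saddle point, provided its stationary limit points are local minimizers and those sharing a multiplier are uniformly separated. When the multipliers converge and the loss quantile is unique, these two conditions are necessary and sufficient for the original conclusion.

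## References Cited

1. M. Ghavamzadeh and Y. Chow. U.S. Patent 10,311,467 B2, 2019.
2. Y. Chow and M. Ghavamzadeh. Algorithms for CVaR optimization in MDPs. arXiv:1406.3339.
3. Y. Chow, M. Ghavamzadeh, L. Janson, and M. Pavone. Risk-constrained reinforcement learning with percentile risk criteria. JMLR 18, 2018; arXiv:1512.01629.
4. V. Borkar. An actor-critic algorithm for constrained Markov decision processes. Systems & Control Letters 54, 2005.
5. V. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. 2008.
6. Prashanth L.A. Policy gradients for CVaR-constrained MDPs. arXiv:1405.2690.
7. A. Ramaswamy and S. Bhatnagar. Stochastic recursive inclusion in two timescales with an application to the Lagrangian dual problem. arXiv:1502.01956.
8. P. Karmakar and S. Bhatnagar. Two timescale stochastic approximation with controlled Markov noise and off-policy temporal difference learning. arXiv:1503.09105.
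9. V. Borkar. Stochastic approximation with two time scales: the general case. arXiv:2412.19872.
10. C. Jin, P. Netrapalli, and M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? ICML, 2020.
11. D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. arXiv:2306.11700.
12. O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML, 2013.
13. M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. SIAM J. Control Optim. 44, 2005.
14. D. Davis, D. Drusvyatskiy, S. Kakade, and J. Lee. Stochastic subgradient method converges on tame functions. arXiv:1804.07795.
15. R. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. J. Banking & Finance 26, 2002.

## BACKGROUND

### 1. Technical Field

This note concerns stochastic approximation for Markov decision processes (MDPs) with a risk constraint. Its subject is the limiting behavior of the trajectory-based algorithm in [1].

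### 2. Background and Relevant Art

The convergence argument of [1], versions of which appear in [2, 3], follows the plan of Borkar [4]. It uses three Lyapunov functions, boundary case analyses for the projections, an envelope theorem, and approximation theorems from [5] for differential inclusions and multiple time scales. Prashanth [6] outlines a similar argument for a related algorithm.

The multiple time-scale theorem in [5] needs a globally attracting fast equilibrium that is Lipschitz in the slow variable. The assumptions of [1] do not provide one. Step 2 of that proof studies a flow started near a local minimizer, but does not show that the iterates arrive there. Step 4 takes the minimizer to be Lipschitz in the multiplier, although it can jump.

Later frameworks permit attracting sets [7], local attractors [8], or nonconvergent fast dynamics [9]. It is also known that general minimax problems may lack local saddle points [10], and that primal-dual policy iterates may oscillate [11].

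Several devices below are borrowed. Using an earlier iterate as a comparison point, in Step 1, comes from last-iterate analysis [12]. The limit curves of Step 2 are standard in the ODE method [5, 13], and the chain rule argument adapts [14, Lemma 5.4]. The bound $|\nabla\mu|^2\le K\mu$ is Glaeser's inequality. Connectedness of the limit set and the crossing argument in Step 4 are classical. Each is proved where it is used.

## BRIEF SUMMARY

The proof reduces the randomness to two pathwise inequalities shared by all three updates. Everything afterward is deterministic. The outside tools are convergence of $L^2$-bounded martingales, compactness, and the calculus of Lipschitz functions of one variable. No stochastic approximation theorem, stability theorem, envelope theorem, or derivative of a projection is needed.

Theorem 1 below is the corrected statement. Corollary 1 recovers the conclusion of [1] in the setting that its proof presupposes. The counterexamples follow the proof.

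## DETAILED DESCRIPTION

Consider a finite MDP with a fixed initial state, a terminal state, discount $\gamma\in(0,1)$, and costs $|c(x,a)|\le C_{\max}$. Policies $\mu(a|x;\theta)$ are indexed by a compact convex set $\Theta\subset\mathbb R^{\kappa}$. A trajectory $\xi$ that terminates at time $T$ has probability $\mathbb P_\theta(\xi)$ and loss $D=\sum_{k<T}\gamma^kc(x_k,a_k)$. Write
$$B=C_{\max}/(1-\gamma),\qquad I=[-B,B],\qquad \Lambda=[0,\lambda_{\max}].$$
The letter $K$ denotes a finite constant that may change between occurrences.

### CVaR Optimization Problem

Fix $\alpha\in(0,1)$ and $\beta\in\mathbb R$, and set
$$V(\theta)=\mathbb E_\theta D,\qquad H(\theta,\nu)=\nu+\frac{\mathbb E_\theta(D-\nu)^+}{1-\alpha},\qquad R(\theta)=\min_{\nu\in I}H(\theta,\nu).$$
This is the Rockafellar–Uryasev formula for $R(\theta)=\mathrm{CVaR}_\alpha(D)$ [15]. The minimizers form a compact interval $Q(\theta)$ of $\alpha$-quantiles. The problem is to minimize $V$ subject to $R\le\beta$. Define
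$$L(\theta,\nu,\lambda)=V(\theta)+\lambda\big(H(\theta,\nu)-\beta\big),\qquad F(\theta,\lambda)=V(\theta)+\lambda\big(R(\theta)-\beta\big).$$
Thus $L\ge F$, with equality when $\nu\in Q(\theta)$.

As in [1], $(\theta^*,\nu^*,\lambda^*)$ is a *local saddle point* if
$$L(\theta,\nu,\lambda^*)\ge L(\theta^*,\nu^*,\lambda^*)\ge L(\theta^*,\nu^*,\lambda)\tag{1}$$
for all $\lambda\in\Lambda$ and all $(\theta,\nu)\in\Theta\times I$ near $(\theta^*,\nu^*)$. Call $(\theta^*,\lambda^*)$ a *saddle pair* if (1) holds for some $\nu^*$.

### Calculating the Gradients

Let $\sigma_\theta=\sum_{k<T}\nabla_\theta\log\mu(a_k|x_k;\theta)$ and $\ell_{\nu,\lambda}=D+\lambda(D-\nu)^+/(1-\alpha)$. Then
$$\nabla_\theta L=\mathbb E_\theta[\sigma_\theta\ell_{\nu,\lambda}],\qquad \lambda\Big(1-\frac{\mathbb P_\theta(D\ge\nu)}{1-\alpha}\Big)\in\partial_\nu L,\qquad \nabla_\lambda L=H-\beta.\tag{2}$$
Proposition 1 justifies the first formula. The second is the left derivative of a convex function.

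Put $G(\theta,\lambda)=\{\nabla_\theta L(\theta,\nu,\lambda):\nu\in Q(\theta)\}$. The pair $(\theta,\lambda)$ is *stationary* if some $g\in G(\theta,\lambda)$ satisfies $\langle g,y-\theta\rangle\ge0$ for all $y\in\Theta$. This is a first-order condition in $\theta$ only.

### Optimization Algorithm

**Assumption 1.** The policies are defined and differentiable on a neighborhood of $\Theta$, with Lipschitz gradients.

**Assumption 2.** Every $\theta\in\Theta$ is proper: from each state, termination occurs almost surely.

**Assumption 3.** The positive step sizes satisfy $\sum_i\zeta_j(i)=\infty$ and $\sum_i\zeta_j(i)^2<\infty$ for $j=1,2,3$, with $\zeta_1=o(\zeta_2)$ and $\zeta_2=o(\zeta_3)$.

The further assumptions of [1] (feasibility, irreducibility and aperiodicity, and a closed subdifferential graph) will not be needed.

**Algorithm 1** [1]. Start anywhere in $\Theta\times I\times\Lambda$. At iteration $i$, draw $N$ fresh trajectories under $\theta_i$ and let $\hat{\mathbb E}_i$ denote their average. With $\Gamma$ denoting Euclidean projection, set
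$$\begin{aligned}
\nu_{i+1}&=\Gamma_I[\nu_i-\zeta_3(i)\hat g_i^\nu],&\hat g_i^\nu&=\lambda_i\Big(1-\frac{\hat{\mathbb E}_i\mathbf 1\{D\ge\nu_i\}}{1-\alpha}\Big),\\
\theta_{i+1}&=\Gamma_\Theta[\theta_i-\zeta_2(i)\hat g_i^\theta],&\hat g_i^\theta&=\hat{\mathbb E}_i[\sigma_{\theta_i}\ell_{\nu_i,\lambda_i}],\\
\lambda_{i+1}&=\Gamma_\Lambda[\lambda_i-\zeta_1(i)\hat g_i^\lambda],&\hat g_i^\lambda&=\beta-\nu_i-\frac{\hat{\mathbb E}_i(D-\nu_i)^+}{1-\alpha}.
\end{aligned}$$
Removing the hat from $\hat g_i$ denotes its conditional mean given the past. By (2), $g_i^\nu\in\partial_\nu L$, $g_i^\theta=\nabla_\theta L$ and $g_i^\lambda=\beta-H$, all evaluated at the current iterate.

### Convergence of the Policy Gradient Algorithm

The assertion in [1] is that $(\theta_i,\lambda_i)$ converges almost surely to a saddle pair. The last step of its proof supposes that $\lambda_i\to\lambda^*$, and concludes when $\lambda^*<\lambda_{\max}$.

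For a given run, let $\Omega$ be the set of limit points of $(\theta_i,\lambda_i)$, and let $Z$ be the set of stationary pairs in $\Omega$. Consider two conditions on $Z$ alone.

- **(M)** If $(\theta,\lambda)\in Z$, then $\theta$ is a local minimizer of $F(\cdot,\lambda)$ on $\Theta$.
- **(S)** For some $\delta>0$, distinct points of $Z$ with the same $\lambda$ are more than $\delta$ apart.

**Theorem 1.** *Under Assumptions 1–3, the following hold on almost every run.*

*(a) Suppose (M) and (S) hold. Then (1) holds for every $(\theta^*,\lambda^*)\in\Omega$ and $\nu^*\in Q(\theta^*)$. Moreover, $\Omega$ is the graph of a continuous function of $\lambda$ on $[\liminf\lambda_i,\limsup\lambda_i]$. In particular, if $\lambda_i$ converges, then $(\theta_i,\lambda_i)$ converges to a saddle pair.*

*(b) Conversely, if $(\theta_i,\lambda_i)$ converges to a saddle pair $(\theta^*,\lambda^*)$ and $Q(\theta^*)$ is a singleton, then (M) and (S) hold.*

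Two propositions prepare the proof. Both use Assumptions 1–3.

**Proposition 1.** *The moments $\mathbb E_\theta|\sigma_\theta|^2$ are bounded on $\Theta$. Formula (2) holds, and $L$ and $\nabla_\theta L$ are continuous. The map $G$ has convex values and a closed graph.*

*Proof.* Let $A_\theta$ be the transition matrix on nonterminal states. Then $\mathbb E_\theta T$ is an entry of $(\mathrm{Id}-A_\theta)^{-1}\mathbf 1$, so it is continuous and bounded on $\Theta$.

For a small fixed $t>0$, every action probability satisfies
$$0\le\mu(\theta-t\nabla\mu(\theta))\le\mu(\theta)-\tfrac t2|\nabla\mu(\theta)|^2 .$$
Hence $|\nabla\mu|^2\le K\mu$. In particular $\nabla\mathbb P_\theta(\xi)=\mathbb P_\theta(\xi)\sigma_\theta(\xi)$, read as zero on null trajectories. The summands of $\sigma_\theta$ are martingale differences with conditional second moments at most $K\mathbf 1\{k<T\}$. Thus $\mathbb E_\theta|\sigma_\theta|^2\le K\mathbb E_\theta T$.

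The inequalities of Markov and Cauchy–Schwarz now give
$$\sum_{\xi:\,T>k}\big(\mathbb P_\theta(\xi)+|\nabla\mathbb P_\theta(\xi)|\big)\le K/\sqrt k .$$
Only finitely many trajectories have $T\le k$. So the series for $L$ and its termwise $\theta$-gradient converge uniformly, which proves (2) and continuity.

Continuity gives closed graphs for $Q$ and $G$. Since $H(\theta,\cdot)$ is constant on $Q(\theta)$, the loss almost surely avoids the interior of that interval. By (2), $\nabla_\theta L$ is therefore affine in $\nu\in Q(\theta)$, and $G(\theta,\lambda)$ is a segment. ∎

**Proposition 2.** *Write any of the three updates as $z_{i+1}=\Gamma_C[z_i-s_i\hat g_i]$. Almost surely there are $\varepsilon_m\to0$ such that, for all $n\ge m$ and $y\in C$,*
$$|z_n-z_m|\le K\sum_{i=m}^{n-1}s_i+\varepsilon_m,\tag{3}$$
$$|z_n-y|^2\le|z_m-y|^2-2\sum_{i=m}^{n-1}s_i\langle g_i,z_i-y\rangle+\varepsilon_m.\tag{4}$$

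*Proof.* Projection is nonexpansive, so $|z_{i+1}-z_i|\le s_i|\hat g_i|$ and
$$|z_{i+1}-y|^2\le|z_i-y|^2-2s_i\langle\hat g_i,z_i-y\rangle+s_i^2|\hat g_i|^2 .$$
Let $\mathbb E_i$ denote conditioning on the past. Proposition 1 gives $\mathbb E_i|\hat g_i|^2\le K$. Hence the four series
$$\sum s_i(|\hat g_i|-\mathbb E_i|\hat g_i|),\quad\sum s_i(\hat g_i-g_i),\quad\sum s_i\langle\hat g_i-g_i,z_i\rangle,\quad\sum s_i^2|\hat g_i|^2$$
converge almost surely: the first three are $L^2$-bounded martingales, and the last has finite mean. Sum the one-step inequalities. The errors are controlled by the tails of these series, uniformly for $y$ in the bounded set $C$. ∎

**Proof of Theorem 1.** Fix a run on which (3) and (4) hold for all three updates.

**Step 1 (The ν-Update).** The first claim is
$$L(\theta_i,\nu_i,\lambda_i)-F(\theta_i,\lambda_i)\to0.\tag{5}$$
Otherwise $(\theta_n,\nu_n,\lambda_n)\to(\theta,\nu,\lambda)$ along a subsequence, where $f=L(\theta,\cdot,\lambda)$ satisfies $\min_If<b<f(\nu)$ for some $b$. Fix $\tau>2B^2/(b-\min_I f)$. Choose $m=m(n)\to\infty$ with $\sum_{i=m}^{n-1}\zeta_3(i)\to\tau$.

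By (3) and the separation of time scales, $(\theta_i,\lambda_i)\to(\theta,\lambda)$ uniformly for $m\le i\le n$. The subgradient inequality and (4) give, uniformly for $m\le k\le n$ and $y\in I$,
$$|\nu_n-y|^2\le|\nu_k-y|^2-2\sum_{i=k}^{n-1}\zeta_3(i)\big(f(\nu_i)-f(y)\big)+o(1).$$
First take $k=m$ and let $y$ minimize $f$. For large $n$, the choice of $\tau$ forces $f(\nu_i)\le b$ at some index in the window. Now let $k$ be the last such index and take $y=\nu_k$. Every summand is nonnegative, so $\nu_n-\nu_k\to0$. This yields $f(\nu)\le b$, a contradiction.

Consequently, along any subsequence with $(\theta_i,\lambda_i)\to(\theta,\lambda)$,
$$\operatorname{dist}\big(g_i^\theta,G(\theta,\lambda)\big)\to0,\qquad\text{and}\qquad g_i^\lambda\to\beta-R(\theta)\ \text{ if }\lambda>0.\tag{6}$$
Indeed, if $\lambda>0$, then (5) puts every limit point of the corresponding $\nu_i$ in $Q(\theta)$. If $\lambda=0$, then $\nabla_\theta L(\theta,\nu,0)$ does not depend on $\nu$.

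**Step 2 (The θ-Update).** Let $(\theta_n,\lambda_n)\to(\theta,\lambda)\in\Omega$ along a subsequence. Put $t_i=\sum_{j<i}\zeta_2(j)$, and let $w_n(t)=\theta_i$ when $t_n+t\in[t_i,t_{i+1})$. By (3),
$$|w_n(t)-w_n(t')|\le K|t-t'|+o(1)$$
uniformly on bounded sets. A diagonal subsequence converges at rational times, hence locally uniformly, to a Lipschitz curve $w:\mathbb R\to\Theta$ with $w(0)=\theta$. On these windows $\lambda_i\to\lambda$ uniformly, by (3) and $\zeta_1=o(\zeta_2)$. Thus $(w(t),\lambda)\in\Omega$ for every $t$.

Since $\nabla_\theta L$ is bounded, $\varphi(t)=F(w(t),\lambda)$ is Lipschitz. Fix a time $t$ at which $w$ and $\varphi$ are both differentiable. For $h>0$, apply (4) to the indices with $t_i-t_n\in[t,t+h)$. Let $\bar g_h$ be a limit point, as $n\to\infty$, of the $\zeta_2$-weighted averages of $g_i^\theta$ over these indices. For all $y\in\Theta$,
$$|w(t+h)-y|^2\le|w(t)-y|^2-2h\langle\bar g_h,w(t)-y\rangle+O(h^2).$$
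By (6), all the averaged vectors are arbitrarily close to the convex set $G(w(t),\lambda)$ once $h$ is small and $n$ is large. So $\bar g_h\to g\in G(w(t),\lambda)$ along some sequence $h\downarrow0$. Dividing by $2h$ gives
$$\langle w'(t)+g,\,y-w(t)\rangle\ge0\qquad(y\in\Theta).\tag{7}$$

Write $g=\nabla_\theta L(w(t),\nu,\lambda)$ with $\nu\in Q(w(t))$. The functions
$$s\mapsto L(w(s),\nu,\lambda)-\varphi(s),\qquad s\mapsto\langle w'(t)+g,\,w(s)-w(t)\rangle$$
are nonnegative and vanish at $s=t$, so their derivatives vanish there. Therefore, for almost every $t$,
$$\varphi'(t)=\langle g,w'(t)\rangle=-|w'(t)|^2.\tag{8}$$

**Step 3 (Local Minimum).** Since $\varphi$ is bounded, (8) gives $\int_{\mathbb R}|w'|^2<\infty$. Choose times $\tau_k\to-\infty$ at which (7) holds, such that $w'(\tau_k)\to0$ and $w(\tau_k)$ converges to some $\theta^-$. By (7) and the closed graph of $G$, the pair $(\theta^-,\lambda)$ lies in $Z$. As $\varphi$ is nonincreasing, $\varphi\le F(\theta^-,\lambda)$ everywhere.

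By (M), $F(\cdot,\lambda)\ge F(\theta^-,\lambda)$ on a relatively open neighborhood $U$ of $\theta^-$. So $\varphi$ is constant on the nonempty open set $w^{-1}(U)$, and by (8), $w$ is locally constant there. For any $y\in U$ visited by $w$, the set $w^{-1}(y)$ is then both open and closed. Hence $w$ is constant and $\theta=\theta^-$. This proves $\Omega=Z$.

**Step 4 (The λ-Update).** By (3), the increments of $(\theta_i,\lambda_i)$ tend to zero. It follows that $\Omega$ is connected, since a sequence passing repeatedly between two disjoint compact pieces would accumulate in the gap. Its projection to $\Lambda$ is thus $J=[\liminf\lambda_i,\limsup\lambda_i]$.

*This projection is injective.* By (S) and compactness, there is $\eta>0$ such that, for two points of $\Omega$,
$$|\theta-\theta'|\le\delta\ \text{ and }\ |\lambda-\lambda'|\le\eta\quad\Longrightarrow\quad|\theta-\theta'|\le\delta/2.\tag{9}$$
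Call two points adjacent if $|\theta-\theta'|\le\delta/2$ and $|\lambda-\lambda'|\le\eta$. By connectedness, any two points of $\Omega$ are joined by a finite chain of adjacent points.

Take a shortest chain between two points with equal $\lambda$. If it has interior points, one of them attains the largest or the smallest $\lambda$ on the chain. Its two neighbors then satisfy the premises of (9), so they are adjacent and the chain can be shortened. Hence there are no interior points, and the endpoints coincide by (S).

Being compact, $\Omega$ is therefore the graph of a continuous map $\vartheta:J\to\Theta$. It remains to show that each $(\theta^*,\lambda^*)\in\Omega$ satisfies
$$F(\theta^*,y)\le F(\theta^*,\lambda^*)\qquad(y\in\Lambda).\tag{10}$$

*Case 1: $J$ is a point.* Then $(\theta_i,\lambda_i)\to(\theta^*,\lambda^*)$. By (5) and $L\ge F$,
$$g_i^\lambda(\lambda_i-y)=L(\theta_i,\nu_i,y)-L(\theta_i,\nu_i,\lambda_i)\ge F(\theta^*,y)-F(\theta^*,\lambda^*)-o(1).$$
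By (4), the $\zeta_1$-weighted partial sums of the left side are bounded above. Since $\sum\zeta_1(i)=\infty$, (10) follows.

*Case 2: $J$ has interior.* Suppose $R(\vartheta(\bar\lambda))>\beta$ at an interior point $\bar\lambda$. By (6), there are $u<\bar\lambda<v$ in the interior of $J$ such that $g_i^\lambda<0$ whenever $i$ is large and $\lambda_i\in[u,v]$.

The multipliers cross $[u,v]$ downward infinitely often, with vanishing increments. This gives windows $m\le i\le n$, with $m\to\infty$, on which $\lambda_i\in[u,v]$, $\lambda_m\to v$ and $\lambda_n\to u$. But (4) with $y=v$ gives $|\lambda_n-v|^2\le|\lambda_m-v|^2+\varepsilon_m\to0$, a contradiction.

Upward crossings and $y=u$ exclude $R(\vartheta(\bar\lambda))<\beta$ in the same way. By continuity $R=\beta$ throughout $\Omega$, so (10) holds with equality.

**Step 5 (Saddle Point).** Let $(\theta^*,\lambda^*)\in\Omega=Z$ and $\nu^*\in Q(\theta^*)$. For $\theta$ near $\theta^*$, any $\nu\in I$ and any $\lambda\in\Lambda$, (M) and (10) give
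$$L(\theta,\nu,\lambda^*)\ge F(\theta,\lambda^*)\ge F(\theta^*,\lambda^*)\ge F(\theta^*,\lambda).$$
The last two terms equal $L(\theta^*,\nu^*,\lambda^*)$ and $L(\theta^*,\nu^*,\lambda)$. This proves (a).

For (b), $\Omega$ is a single point, so (S) holds. Condition (M) follows from the next remark. ∎

**Remark 1.** If (1) holds and $Q(\theta^*)$ is a singleton, then $\theta^*$ locally minimizes $F(\cdot,\lambda^*)$. For $\lambda^*=0$ this is immediate. For $\lambda^*>0$, convexity in $\nu$ gives $Q(\theta^*)=\{\nu^*\}$. By the closed graph property, $Q(\theta)$ is near $\nu^*$ when $\theta$ is near $\theta^*$. Now take $\nu\in Q(\theta)$ in (1).

**Remark 2.** In Theorem 1(a), suppose $\lambda^*<\lambda_{\max}$. Then (10) gives $R(\theta^*)\le\beta$ and $\lambda^*(R(\theta^*)-\beta)=0$. Every nearby feasible $\theta$ has $V(\theta)\ge F(\theta,\lambda^*)\ge V(\theta^*)$. Thus $\theta^*$ is locally optimal for the constrained problem.

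**Corollary 1.** *Let Assumptions 1–3 hold. Let $W\subset\Theta\times\Lambda$ be closed and contain, for each $\lambda$, at most one stationary pair $(\theta,\lambda)$, with $\theta$ then a local minimizer of $F(\cdot,\lambda)$. On almost every run that eventually stays in $W$, all limit points are saddle pairs. Such a run converges to a saddle pair if $\lambda_i$ converges, or if $W$ contains at most countably many saddle pairs.*

*If each $\lambda\in\Lambda$ has exactly one stationary $\theta\in\Theta$, one may take $W=\Theta\times\Lambda$.*

*Proof.* The inclusion $\Omega\subset W$ gives (M) and (S). A graph over a nondegenerate interval is uncountable, which gives the convergence statement. For the last sentence, a global minimizer $\theta$ of $F(\cdot,\lambda)$ also minimizes $L(\cdot,\nu,\lambda)$ for $\nu\in Q(\theta)$. It is therefore the unique stationary point. ∎

The argument in [1] presupposes a single attracting branch of minimizers and a single limiting multiplier. Corollary 1 covers that setting without requiring a Lipschitz branch or a unique quantile.

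### Two-Branch Problem

This example has no local saddle point. Let $\alpha=1/2$ and $\Theta=[-\log3,\log3]$. In every state, a Boltzmann policy chooses a risky action with probability $p=e^\theta/(1+e^\theta)\in[1/4,3/4]$, and a safe action otherwise. The first transition is a fair coin toss, independent of the action.

- After heads there is one decision. The loss is $-4$ if it is risky, and $0$ otherwise.
- After tails there are two decisions. The loss is $1$ if at least one is risky, and $0$ otherwise.

To realize these losses, let the state record the history and divide a cost incurred at time $k$ by $\gamma^k$. Both $\mathbb P_\theta(D<0)$ and $\mathbb P_\theta(D>0)$ are below $1/2$. Hence $Q(\theta)=\{0\}$, and
$$R=2p-p^2,\qquad V=-p-\tfrac12p^2,\qquad \partial_pF=2\lambda(1-p)-(1+p).$$
Choose any $\beta\in(7/16,15/16)$ and any $\lambda_{\max}>7/2$. The policy $p=1/4$ is strictly feasible.

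Suppose (1) holds. By Remark 1, $\theta^*$ locally minimizes $F(\cdot,\lambda^*)$. Since $F$ is strictly concave in $p$, the corresponding $p^*$ is an endpoint.

- If $p^*=1/4$, then $\partial_pF\ge0$ requires $\lambda^*\ge5/6$. Thus $\nu^*=0$ and $H=7/16<\beta$. The second inequality in (1) forces $\lambda^*=0$, a contradiction.
- If $p^*=3/4$, then $\partial_pF\le0$ requires $\lambda^*\le7/2$. But $H\ge15/16>\beta$ forces $\lambda^*=\lambda_{\max}$, a contradiction.

The conclusion of [1] therefore fails for every initialization and every step-size schedule.

A small change gives an instance of Corollary 1 with an active constraint. After tails, let the loss be $1$ only when both decisions are risky, and take $\beta=1/4$. Then $Q(\theta)=\{0\}$, $R=p^2$, and $F=(\tfrac12+\lambda)p^2-2p-\lambda/4$ is strictly convex in $p$. Each $\lambda$ has one stationary point, and the only saddle pair is $(\theta,\lambda)=(0,3/2)$. Under Assumption 3, the iterates converge to it almost surely from every start.

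### Inflection Problem

This example shows that supposing $\lambda_i\to\lambda^*<\lambda_{\max}$ does not rescue the original statement. There is one decision, and $\Theta=[-1,1]$. An action of cost $1$ has probability $(2+\theta^3)/4$, and the other action has cost $0$.

Take $\beta=1+B+2B/(1-\alpha)$. Every policy is strictly feasible, and $\hat g_i^\lambda\ge1$. So $\lambda_i=0$ eventually on every run.

Both actions satisfy $|\sigma_\theta|\le3\theta^2$. Hence $|\hat g_i^\theta|\le K_0\theta_i^2$, where $K_0=3+6B\lambda_{\max}/(1-\alpha)$. Choose step sizes satisfying Assumption 3 with $\zeta_2(i)\le1/(2K_0)$, and choose any $\theta_0\in(0,1]$. By induction, $\theta_{i+1}\ge\theta_i/2>0$ for all $i$.

However, the only local minimizer of $L(\theta,\nu,0)=(2+\theta^3)/4$ is $\theta=-1$. Thus no run converges to a saddle pair. No run converges to a locally optimal policy either, so the example also contradicts Theorem 7 in the arXiv version of [3].

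**Remark 3.** Both counterexamples meet the remaining assumptions of [1]. Their horizons are bounded, their policies are smooth and positive, and the subdifferential of a finite convex function always has a closed graph. Irreducibility is incompatible with an absorbing terminal state, so that assumption must refer to the chain that restarts after termination. If the restart occurs with probability $1/2$ per step, both chains are irreducible and aperiodic.

## CLAIMS

1. Theorem 1 of [1] is false under its stated assumptions, even when the multipliers converge to a value below $\lambda_{\max}$.
2. Under Assumptions 1–3, almost every run satisfying (M) and (S) has only saddle pairs as limit points of $(\theta_i,\lambda_i)$.
3. Under Assumptions 1–3 and uniqueness of the loss quantile for every policy, almost every run with convergent multipliers converges to a saddle pair if and only if it satisfies (M) and (S).
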